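\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dl}{\,d\lambda}
\newcommand{\hQ}{\widehat Q}

\title{Swept-Measure Performance Bounds for Corrected Rollout in Stochastic
Shortest Path Problems with Bounded Transition Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-step policies built from an approximate value function in
stochastic shortest path problems. The occupation-weighted bound of Hansson and
Wahlberg charges approximation errors at every step and equals
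$2\varepsilon\E[\tau]$ for a uniform error $\varepsilon$ and hitting time
$\tau$. We add to rollout a randomized correction with memory, which requires a
known error envelope. On a region with at most $K$ actions per state and
transition densities bounded by $M$, our main bound weights the error by the
pointwise maximum of the transition densities along the trajectory instead of
their sum, up to a tunable sampling term. When the region contains all
nonterminal states, the excess cost is
$O(\varepsilon\,\E\sqrt{(1+\Gamma_\tau)\tau\log(2KM\tau)})$, where
$\Gamma_\tau\le\min\{\tau,M\}$ is the integral of that maximum. This uses
one-step model data at no more than $5\E[\tau]$ additional states in expectation,
and needs no continuity, mixing, or discounting. In the same setting, stage costs
bounded away from zero make the policy proper for every $\varepsilon$. A lower
bound for all policies with this evaluation budget shows that the rate is optimal
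up to a logarithmic factor.
\end{abstract}

\section{Introduction}

In a stochastic shortest path problem, cost accumulates without discounting until
an absorbing terminal state is reached \cite{bt1991}. A policy is \emph{proper}
from an initial state if its hitting time $\tau$ is almost surely finite and its
expected cost $J^\pi$ is finite. Rollout controls such a system by one-step
lookahead with an approximation $V$ of the optimal value $V^*$.

Hansson and Wahlberg \cite[Theorem~1]{hw2026} proved that a proper rollout policy
with optimization tolerance $\eta$ satisfies
\begin{equation}
 J^\pi(x)-V^*(x)\le
 \E\Big[\sum_{k<\tau}\big(2\varepsilon_+(x_k)+\eta(x_k)\big)\Big],
 \label{eq:hw}
\end{equation}
where $\varepsilon_+$ bounds the expected error of $V$ at the next state. For
exact rollout and a uniform error $\varepsilon$, the right-hand side is
$2\varepsilon\E[\tau]$, and they showed that this is asymptotically sharp. A
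general bound of smaller order therefore requires a change of policy.

Rollout pays for the same error each time it returns to the same part of the
state space. If $p_k$ is the density of $x_{k+1}$ given the state and action at
time $k$, an error at $y$ receives weight $\sum_{k<\tau}p_k(y)$. Our principal
result, Theorem~\ref{thm:main}, gives a corrected rollout policy for which the
weight is $\max_{k<\tau}p_k(y)$, up to a sampling term that decreases with the
computational effort. We call the measure with this density the \emph{swept
measure} and denote its mass by $\Gamma_\tau$. It benefits from overlap between
transition laws even when no state is ever visited twice. The correction needs a
known envelope for $|V-V^*|$ and acts on a region with at most $K$ actions per
state and transition densities at most $M$. Outside the region, both the policy
and the charge per step are those of \eqref{eq:hw}.

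If the region contains every nonterminal state, five additional one-step
evaluations per step, on average, replace $\tau$ in the uniform bound by
$\sqrt{(1+\Gamma_\tau)\tau}$, up to a logarithmic factor
(Theorem~\ref{thm:sqrt}). In that setting, minimum-time problems terminate for
every $\varepsilon$, whereas rollout can fail at $\varepsilon=1/2$
\cite[Example~1]{hw2026}. Theorem~\ref{thm:lower} shows that the square-root rate
cannot be improved with this budget.

The proof joins the potential argument of real-time dynamic programming to a
random mesh. The difficulty is that corrected values depend on the same mesh that
is used to integrate them. We give each mesh point a random activation threshold,
which makes the integration error a martingale. No uniform convergence over a
class of value functions is then needed.

\section{Problem setup and corrected one-step policies}

The state and control spaces are measurable spaces. The state evolves in $\X$
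according to $x_{k+1}=F(x_k,u_k,w_k)$, with $F$ measurable, $u_k\in U(x_k)$, and
independent, identically distributed disturbances $w_k$. The stage cost $f\ge0$
is measurable. The terminal state $t$ is absorbing and cost-free. Fix
$x_0=x\ne t$ and put
\[
 \tau=\inf\{k:x_k=t\},\qquad J^\pi(x)=\E\Big[\sum_{k<\tau}f(x_k,u_k)\Big].
\]
A policy may use the past and private randomness independent of the disturbances;
$\E$ averages over that randomness too. Let $P(\cdot\mid x,u)$ be the law of the
next state. For a function $W$, write $PW(x,u)=\int W(y)P(dy\mid x,u)$ and
$Q_W=f+PW$.

\begin{assumption}[Well-posedness and error envelope]\label{ass:well}
The optimal value $V^*\ge0$ is finite and measurable, $Q_{V^*}$ is finite, and
$V^*(x)=\inf_{u\in U(x)}Q_{V^*}(x,u)$. Measurable functions $V$ and $b$ and a
constant $\bar b\in(0,\infty)$ are known, with $|V-V^*|\le b\le\bar b$ and
$b(t)=0$.
\end{assumption}

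\begin{assumption}[Regular region]\label{ass:reg}
There are a measurable set $S\subseteq\X\setminus\{t\}$, a measure $\lambda$ on
$S$ with $\lambda(S)\le1$, and constants $K,M\ge1$, all known, with the following
properties. For $x\in S$, $U(x)=\{u^1(x),\dots,u^K(x)\}$ with measurable $u^j$.
For $x\ne t$ and $u\in U(x)$, the restriction of $P(\cdot\mid x,u)$ to $S$ has a
jointly measurable $\lambda$-density $p(\cdot\mid x,u)\le M$.
\end{assumption}

Assumption~\ref{ass:reg} always holds with $S=\emptyset$. For finite state and
action sets it holds with $S=\X\setminus\{t\}$, uniform $\lambda$, and $M=|S|$.
It also holds on a bounded subset of $\mathbb R^d$ when there are $K$ actions and
additive noise with a bounded density.

Let $\varepsilon_+$ be measurable, with
\[
 \varepsilon_+(x)\ge\sup_uPb(x,u)\quad(x\in S),\qquad
 \varepsilon_+(x)\ge\sup_uP|V-V^*|(x,u)\quad(x\notin S).
\]
These are the envelope form and the general form of the local error in
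\cite{hw2026}. Let $\eta\ge0$ be a measurable tolerance. Define
\[
 \underline V=V-b,\qquad g=V^*-\underline V,\qquad
 c(x,u)=Q_{\underline V}(x,u)-\underline V(x).
\]
The function $g$ is unknown and satisfies $0\le g\le2b$, whereas $c$ is obtained
by one-step lookahead. The optimal advantage is
\begin{equation}
 A^*(x,u)=Q_{V^*}(x,u)-V^*(x)=c(x,u)+Pg(x,u)-g(x)\ge0,
 \label{eq:adv}
\end{equation}
and $\inf_uA^*(x,u)=0$. In particular, $\inf_uc(x,u)\le g(x)$.

Along a trajectory, let $p_k=p(\cdot\mid x_k,u_k)$ if $x_k\in S$ and $p_k=0$
otherwise. The \emph{swept density} and \emph{swept mass} are
\begin{equation}
 \rho_0=0,\qquad \rho_n=\sup_{k<n}p_k,\qquad
 \Gamma_n=\int\rho_n\dl\le\min\{n,M\}.
 \label{eq:swept}
\end{equation}

\subsection{A mesh with random thresholds}

The policy consists of \emph{runs}. A run has a point weight $a>0$, a maximal
length $N\in\mathbb N$, and a failure allowance $\kappa\in(0,\bar b]$. Put
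\begin{equation}
 \Lambda=\frac{2M\bar b}{a},\qquad
 L=\log\frac{10\bar bMN(K+1+\Lambda)}{\kappa}.
 \label{eq:L}
\end{equation}
The \emph{mesh} $\Pi$ is a Poisson process on $Z=S\times(0,M]\times(0,2\bar b]$,
independent of the disturbances, with intensity
$\nu(dy,dr,ds)=a^{-1}\lambda(dy)\,dr\,ds$. Thus $\nu(Z)\le\Lambda$. For
measurable $\rho:S\to[0,M]$ and $h:S\to[0,2\bar b]$, let
\[
 D(\rho,h)=\{(y,r,s)\in Z:r\le\rho(y),\ s\le h(y)\},
 \quad\text{so that}\quad a\,\nu(D(\rho,h))=\int\rho h\dl.
\]
For $x\in S$ and a finite set $\Xi\subset Z$ of \emph{active} points, define
\begin{align*}
 n_\Xi(x,u)&=\big|\{(y,r,s)\in\Xi:r\le p(y\mid x,u)\}\big|,\\
 v(x,u)&=2\int p(\cdot\mid x,u)\,b\dl,\qquad
 \beta(x,u)=\sqrt{2aLv(x,u)}+aL/3.
\end{align*}
With $[z]_0^q=\min\{q,\max\{0,z\}\}$, the corrected scores and the value
correction are
\begin{equation}
 \hQ_\Xi(x,u)=c(x,u)+\big[a\,n_\Xi(x,u)-\beta(x,u)\big]_0^{2\bar b},\qquad
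 h_\Xi(x)=\Big[\min_u\hQ_\Xi(x,u)\Big]_0^{2b(x)}.
 \label{eq:score}
\end{equation}
Both are nondecreasing in $\Xi$.

\subsection{One run of corrected rollout}

Within a run, time and the quantities in \eqref{eq:swept} are counted from its
start. Set $\Xi_0=\emptyset$ and write $h_k=h_{\Xi_k}$. Step $k$ is as follows.
\begin{enumerate}
\item If $x_k\in S$, choose $u_k$ to minimize $\hQ_{\Xi_k}(x_k,\cdot)$ within
$\eta(x_k)$. Otherwise choose $u_k$ to minimize $Q_V(x_k,\cdot)$ within
$\eta(x_k)$.
\item Set $\rho_{k+1}=\max\{\rho_k,p_k\}$. Starting from $\Xi=\Xi_k$, repeat
\begin{equation}
 \Xi\leftarrow\Pi\cap D(\rho_{k+1},h_\Xi)
 \label{eq:activate}
\end{equation}
until $\Xi$ is unchanged, and call the result $\Xi_{k+1}$.
\item Apply $u_k$ and observe $x_{k+1}$.
\end{enumerate}
Actions are selected by a fixed measurable function of $(x_k,\Xi_k)$; outside $S$
its existence is assumed, as in \cite{hw2026}. The run ends at a time
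$\sigma\le\tau\wedge N$ such that $\{\sigma\le k\}$ is determined by
$x_0,u_0,\dots,u_{k-1},x_k$.

By monotonicity, the inclusion $\Xi\subseteq\Pi\cap D(\rho,h_\Xi)$ is preserved
by \eqref{eq:activate} and by increasing $\rho$. Hence the active set only grows,
the loop stops, and
\begin{equation}
 \Xi_k=\Pi\cap D(\rho_k,h_k),\qquad h_k\le h_{k+1}.
 \label{eq:closed}
\end{equation}

An \emph{evaluation} at $y$ retrieves the one-step data $c(y,\cdot)$,
$v(y,\cdot)$, and $p(\cdot\mid y,\cdot)$. Only mesh points in $D(\rho_k,2b)$ can
become active, so a point need be generated and evaluated only when this region
first covers it. We call these the \emph{additional evaluations}.

\section{Relation to existing bounds}

\subsection{Greedy policies}
Discounted bounds for greedy policies amplify a uniform error by the effective
horizon \cite{singh1994,ndp1996}. Bound~\eqref{eq:hw} is the closest result for
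stochastic shortest path problems, and we use its decomposition into optimal
advantages. Nonstationary policies \cite{scherrer2012} and anchored value
iteration \cite{lee2025} improve on greedy guarantees in discounted and
average-reward problems, respectively. They use repeated Bellman updates on the
whole state space.

\subsection{Real-time dynamic programming}
Learning real-time search and real-time dynamic programming raise a lower value
estimate at each visited state \cite{korf1990,barto1995}. Their loss is
controlled by the total increase, which is bounded on a finite state space.
Efroni et al.\ \cite{efroni2019} obtain in this way an expected regret of at most
the number of states times the squared horizon. Our potential $\int\rho_kh_k\dl$
adapts that argument. With nonatomic transitions, however, changing values at
visited states changes no expectation; see Example~\ref{ex:sep}.

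\subsection{Random meshes}
Sampled states with density weights underlie the methods of Rust \cite{rust1997}
and Broadie and Glasserman \cite{bg2004}. Belomestny, Schoenmakers, and Zorina
\cite[Theorem~2]{bsz2024} obtain a value error of order $H^2n^{-1/2}$ for horizon
$H$ and $n$ sampled paths, with Lipschitz densities bounded above and below on
compact spaces. Bray \cite{bray2022} shows that Rust's conditions are restrictive
in high dimension. Here the densities are only measurable, and $M$ appears
explicitly only in a logarithm. The swept mass is a pathwise, one-step relative
of the coverability coefficient of Xie et al.\ \cite{xie2023}.

Random activation thresholds are borrowed from Sellke's construction of epidemics
\cite{sellke1983}. Martingale estimates for monotone value increments also occur
in variance-reduced value iteration \cite{jin2024}, and $\beta$ is a confidence
term of the kind used in optimistic reinforcement learning \cite{jaksch2010}.
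Table~\ref{tab:compare} collects the comparison.

\begin{table}[t]
\centering\small
\caption{How errors are weighted.}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Method & Setting & Amplifier\\
\midrule
Rollout \cite{hw2026} & General transitions & Expected visit counts\\
Real-time updates \cite{efroni2019} & Finite states and horizon &
 Number of states and horizon\\
Random mesh \cite{rust1997,bsz2024} & Lipschitz densities; discount or finite
 horizon & Power of the horizon\\
This paper & Bounded densities, finite actions, known envelope &
 Swept measure, plus a sampling term\\
\bottomrule
\end{tabularx}
\end{table}

\section{Swept measure and cost difference}

Assumptions~\ref{ass:well} and~\ref{ass:reg} are in force from now on. Write
$A_k^*=A^*(x_k,u_k)$. The first lemma is the stopped form of
\cite[Lemma~1]{hw2026}.

\begin{lemma}[Cost difference]\label{lem:pd}
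For every policy and $n\in\mathbb N$,
\begin{equation}
 \E\Big[\sum_{k<\tau\wedge n}f(x_k,u_k)\Big]+\E[V^*(x_{\tau\wedge n})]
 =V^*(x)+\E\Big[\sum_{k<\tau\wedge n}A_k^*\Big].
 \label{eq:pd}
\end{equation}
Consequently $J^\pi(x)-V^*(x)\le\E[\sum_{k<\tau}A_k^*]$, with equality if $V^*$
is bounded and $\tau<\infty$ almost surely.
\end{lemma}

\begin{proof}
Given the past up to $(x_k,u_k)$, the expectation of $f(x_k,u_k)+V^*(x_{k+1})$ is
$V^*(x_k)+A_k^*$. All terms are nonnegative, so induction gives \eqref{eq:pd} in
$[0,\infty]$. The inequality follows from $V^*\ge0$ and monotone convergence. In
the last case $\E[V^*(x_{\tau\wedge n})]\to0$ by dominated convergence.
\end{proof}

We also need a standard property of Poisson processes that are revealed
gradually.

\begin{lemma}[Adaptive exploration]\label{lem:explore}
Let $\emptyset=D_0\subseteq D_1\subseteq\cdots$ be random subsets of $Z$. Let
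$\mathcal G_i$ be generated by all disturbances and
$\Pi\cap D_0,\dots,\Pi\cap D_i$. Suppose that $D_{i+1}$ is determined by
$\mathcal G_i$, with a jointly measurable indicator. Given $\mathcal G_i$, the
process $\Pi\cap(D_{i+1}\setminus D_i)$ is Poisson with intensity $\nu$
restricted to $D_{i+1}\setminus D_i$.
\end{lemma}

\begin{proof}
We show inductively that, given $\mathcal G_i$, $\Pi\setminus D_i$ is Poisson
with intensity $\nu$ restricted to $Z\setminus D_i$. For $i=0$ this is
independence from the disturbances. If it holds for $i$, then given
$\mathcal G_i$ the set $D_{i+1}$ is fixed, and the restrictions of $\Pi$ to
$D_{i+1}\setminus D_i$ and $Z\setminus D_{i+1}$ are independent Poisson
processes. This proves the assertion at $i$, and conditioning on the first
restriction completes the induction.
\end{proof}

For $k\le\sigma$, let $B_k$ be the set of $y\in S$ at which at least one of the
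following inequalities fails:
\begin{align}
 \min_u\hQ_{\Xi_k}(y,u)&\le g(y),\label{eq:opt}\\
 a\,n_{\Xi_k}(y,u)&\ge\int\min\{p(\cdot\mid y,u),\rho_k\}\,h_k\dl
 -\sqrt{2aLv(y,u)},\qquad u\in U(y).\label{eq:int}
\end{align}
Put $B=\bigcup_{k\le\sigma}B_k$. Note that $B_0=\emptyset$ and that $h_k\le g$
outside $B_k$.

\begin{lemma}[Reliability of the mesh]\label{lem:mesh}
For each $y\in S$,
$\Pp(y\in B)\le\chi:=(K+1+\Lambda)\exp(-L)=\kappa/(10\bar bMN)$.
\end{lemma}

\begin{proof}
\emph{Inequality \eqref{eq:opt}.}
Let $u^*(y)$ be the first action with $A^*(y,u^*(y))=0$, and put
$p_y^*=p(\cdot\mid y,u^*(y))$. Say that a finite set $\Pi'\subset Z$
\emph{overcounts} $y$ if
\[
 a\,|\Pi'\cap D(p_y^*,g)|>\int p_y^*g\dl+\beta(y,u^*(y)).
\]
A Poisson variable with mean $\mu$ exceeds $\mu+\sqrt{2\mu L}+L/3$ with
probability at most $\exp(-L)$ \cite[Ch.~2]{blm2013}. Since
$\int p_y^*g\dl\le v(y,u^*(y))$, the mesh overcounts a fixed $y$ with probability
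at most $\exp(-L)$.

The Mecke formula \cite[Ch.~4]{lp2017} states that
$\E\sum_{z\in\Pi}\Phi(z,\Pi\setminus\{z\})=\int\E\,\Phi(z,\Pi)\,\nu(dz)$ for
measurable $\Phi\ge0$. Hence, outside an event of probability at most
$\Lambda\exp(-L)$, there is no point $z=(y',r,s)\in\Pi$ such that
$\Pi\setminus\{z\}$ overcounts $y'$.

Outside this event, every active set lies in $D(M,g)$. Indeed, suppose that
$\Xi\subseteq\Pi\cap D(M,g)$ and that \eqref{eq:activate} adds $z=(y',r,s)$. As
$\Xi\subseteq\Pi\setminus\{z\}$, definition \eqref{eq:score} and
identity \eqref{eq:adv} give
\begin{equation}
 \hQ_\Xi(y',u^*(y'))\le c(y',u^*(y'))+\int p_{y'}^*g\dl\le g(y').
 \label{eq:ind}
\end{equation}
Thus $s\le h_\Xi(y')\le g(y')$, and the claim follows by induction. If in
addition $\Pi$ does not overcount $y$, the calculation \eqref{eq:ind} at $y$
proves \eqref{eq:opt} for all $k$. The total failure probability is at most
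$(\Lambda+1)\exp(-L)$.

\emph{Inequality \eqref{eq:int}.}
List as $D_1,D_2,\dots$ the regions $D(\rho_{k+1},h_\Xi)$ of all successive
executions of \eqref{eq:activate}, and keep the sequence constant after the run
ends. These regions increase. The disturbances and the earlier active sets
determine the states, the actions, and the next region, so
Lemma~\ref{lem:explore} applies.

Fix $(y,u)$, write $v=v(y,u)$ and $C=D(p(\cdot\mid y,u),2\bar b)$, and set
$Y_i=|\Pi\cap C\cap D_i|$ and $\alpha_i=\nu(C\cap D_i)$. Since $h_\Xi\le2b$, we
have $\alpha_i\le v/a$. If $v=0$, \eqref{eq:int} is trivial. Otherwise, for
$\gamma>0$, Lemma~\ref{lem:explore} shows that
\[
 \exp\big(-\gamma Y_i+(1-\exp(-\gamma))\alpha_i\big),\qquad i\ge0,
\]
is a nonnegative martingale starting at one. By the maximal inequality it stays
below $\exp(L)$ with probability at least $1-\exp(-L)$. Use
$1-\exp(-\gamma)\ge\gamma-\gamma^2/2$ and take $\gamma=\sqrt{2aL/v}$. On that
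event, for every $i$,
\[
 a(\alpha_i-Y_i)\le aL/\gamma+\gamma v/2=\sqrt{2aLv}.
\]
Each $D(\rho_k,h_k)$ is one of the $D_i$, so \eqref{eq:closed} turns this into
\eqref{eq:int}. A union bound over the $K$ actions finishes the proof.
\end{proof}

Define the charge that remains at each step by
\begin{equation}
 e(x,u)=\eta(x)+
 \begin{cases}
  P(g\one_{\X\setminus S})(x,u)+5\sqrt{aL\,\varepsilon_+(x)},&x\in S,\\
  2\varepsilon_+(x),&x\notin S.
 \end{cases}
 \label{eq:e}
\end{equation}
If $S=\X\setminus\{t\}$, only the tolerance and the square-root sampling term are
present, because $g(t)=0$.

\begin{proposition}[Bound for one run]\label{prop:run}
A run satisfies
\begin{align}
 \E\Big[\sum_{k<\sigma}A_k^*\Big]
 &\le\E\Big[\int g\rho_\sigma\dl+\sum_{k<\sigma}e(x_k,u_k)
 +2\bar b\one_{\{\sigma<\tau\}}\Big]+\kappa,\label{eq:run}\\
 \E\Big[\sum_{k<\sigma}A_k^*\Big]
 &\le\E\Big[\sum_{k<\sigma}\big(2\varepsilon_+(x_k)+\eta(x_k)\big)\Big]+\kappa.
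 \label{eq:runsafe}
\end{align}
Its expected number of additional evaluations is at most
$(2/a)\E[\int b\rho_\sigma\dl]$.
\end{proposition}

\begin{proof}
Let $\mathcal H_k$ be generated by $\Pi$ and $x_0,\dots,x_k$. On
$\{k<\sigma\}\in\mathcal H_k$, the objects $u_k$, $\rho_{k+1}$, $h_{k+1}$, and
$B_{k+1}$ are determined by $\mathcal H_k$, and the conditional law of $x_{k+1}$
is $P(\cdot\mid x_k,u_k)$. Lemma~\ref{lem:mesh}, Fubini's theorem, and $p\le M$
therefore give
\begin{equation}
 \E[\lambda(B)]\le\chi,\qquad \Pp(k<\sigma,\ x_k\in B_k)\le M\chi.
 \label{eq:bad}
\end{equation}
We write $c_k,v_k,e_k,\eta_k$ for values at $(x_k,u_k)$.

\emph{One decision in $S$.}
Let $x_k\in S$, and put
\[
 I_k=\int\min\{p_k,\rho_k\}h_k\dl,\qquad q_k=\hQ_{\Xi_k}(x_k,u_k)-c_k.
\]
Then $0\le I_k\le v_k\le2\bar b$ and $q_k\ge0$. Suppose that $x_k\notin B_k$. By
\eqref{eq:opt}, the upper truncation in $h_k(x_k)$ has no effect, so
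\begin{equation}
 c_k+q_k\le h_k(x_k)+\eta_k\le g(x_k)+\eta_k.
 \label{eq:good}
\end{equation}
By \eqref{eq:int}, considering the cases $aL\le v_k$ and $aL>v_k$ separately,
\[
 I_k-q_k\le\min\Big\{v_k,\ 2\sqrt{2aLv_k}+\frac{aL}3\Big\}
 \le\Big(2\sqrt2+\frac13\Big)\sqrt{aLv_k}\le5\sqrt{aL\,\varepsilon_+(x_k)}.
\]
If instead $x_k\in B_k$, the truncation in $\hQ$ still ensures
\begin{equation}
 c_k\le\min_uc(x_k,u)+2\bar b+\eta_k\le g(x_k)+2\bar b+\eta_k.
 \label{eq:crude}
\end{equation}
In both cases,
\begin{equation}
 c_k\le h_k(x_k)-I_k+5\sqrt{aL\,\varepsilon_+(x_k)}+\eta_k
 +6\bar b\one_{\{x_k\in B_k\}}.
 \label{eq:step}
\end{equation}

\emph{The potential.}
Set $\Psi_k=\int\rho_kh_k\dl$. Since
$\rho_{k+1}-p_k=\rho_k-\min\{p_k,\rho_k\}\ge0$ and $h_{k+1}\ge h_k$,
\begin{equation}
 \int p_kh_{k+1}\dl-I_k\le\Psi_{k+1}-\Psi_k.
 \label{eq:potential}
\end{equation}
Let $\phi_k=g(x_k)-h_k(x_k)$ if $x_k\in S$, and $\phi_k=0$ otherwise. On
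$\{k<\sigma\}$, put
\[
 \bar\phi_{k+1}=\E[\phi_{k+1}\mid\mathcal H_k]
 =\int p(\cdot\mid x_k,u_k)(g-h_{k+1})\dl.
\]
We claim that, on this event,
\begin{equation}
 A_k^*\le\bar\phi_{k+1}-\phi_k+\Psi_{k+1}-\Psi_k+e_k
 +6\bar b\one_{\{x_k\in B_k\}}+2\bar bM\lambda(B).
 \label{eq:telescope}
\end{equation}
For $x_k\in S$, insert \eqref{eq:step}, \eqref{eq:potential}, and
\[
 Pg(x_k,u_k)=\bar\phi_{k+1}+\int p_kh_{k+1}\dl+P(g\one_{\X\setminus S})(x_k,u_k)
\]
into \eqref{eq:adv}. For $x_k\notin S$, the bound
$|Q_V-Q_{V^*}|\le\varepsilon_+$ gives $A_k^*\le e_k$, as in
\cite[Lemma~2]{hw2026}. In that case also $\phi_k=0$, $\Psi_{k+1}\ge\Psi_k$, and
$\bar\phi_{k+1}\ge-2\bar bM\lambda(B)$. This proves \eqref{eq:telescope}.

\emph{Summation.}
Sum \eqref{eq:telescope} over $k<\sigma$ and take expectations. The bounded
$\phi$ and $\Psi$ terms telescope, and
\[
 \phi_0\ge0,\quad\phi_\sigma\le2\bar b\one_{\{\sigma<\tau\}},\quad\Psi_0=0,\quad
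 \Psi_\sigma\le\int g\rho_\sigma\dl+2\bar bM\lambda(B).
\]
By \eqref{eq:bad}, the terms involving $B$ or $B_k$ contribute at most
$(8N+2)\bar bM\chi\le\kappa$. This gives \eqref{eq:run}.

For $x_k\in S$, relations \eqref{eq:adv}, \eqref{eq:good}, and \eqref{eq:crude}
also give
$A_k^*\le Pg(x_k,u_k)+\eta_k+2\bar b\one_{\{x_k\in B_k\}}$. Since
$Pg\le2\varepsilon_+$ on $S$, \eqref{eq:runsafe} follows from \eqref{eq:bad}.
Finally, Lemma~\ref{lem:explore} applies to the regions
$D(\rho_{k\wedge\sigma},2b)$ and yields
$\E|\Pi\cap D(\rho_\sigma,2b)|=\E[\nu(D(\rho_\sigma,2b))]
=(2/a)\E[\int b\rho_\sigma\dl]$.
\end{proof}

\begin{theorem}[Swept-measure policy bound]\label{thm:main}
Under Assumptions~\ref{ass:well} and~\ref{ass:reg}, choose $a>0$ and
$0<\kappa\le\min\{a,\bar b\}$, and put $N=\lceil4\bar bM/\kappa\rceil$. Let $\pi$
perform consecutive runs of length $N$, with independent meshes, until
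termination. Then $L\le\log(200K(\bar bM/\kappa)^3)$ and
\begin{equation}
 J^\pi(x)-V^*(x)\le
 \E\Big[\int_S g(y)\sup_{k<\tau}p_k(y)\,\lambda(dy)\Big]
 +\E\Big[\sum_{k<\tau}\big(e(x_k,u_k)+2\kappa\big)\Big],
 \label{eq:main}
\end{equation}
where $g=V^*-V+b\le2b$ and $e$ is given by \eqref{eq:e}. The same policy
satisfies \eqref{eq:hw} with $\eta$ replaced by $\eta+\kappa$. Its expected
number of additional evaluations is at most
$(2/a)\E[\int b\rho_\tau\dl]+\kappa\E[\tau]/(2a)$.
\end{theorem}

\begin{proof}
With $H=\bar bM/\kappa\ge1$ we have $N\le5H$ and $K+1+\Lambda\le4KH$, which
bounds $L$. The other bounds are infinite if $\E[\tau]=\infty$, so assume
$\E[\tau]<\infty$.

Apply Proposition~\ref{prop:run} to each run, conditionally on the past, and add.
There are at most $\tau$ runs, so the terms $\kappa$ total at most $\kappa\tau$.
The swept density of the first run is at most $\rho_\tau$. There are at most
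$\tau/N$ later runs. Each has a swept term at most $2\bar bM$ and accounts for
one boundary term $2\bar b$ of its predecessor. These terms total at most
$4\bar bM\tau/N\le\kappa\tau$. Lemma~\ref{lem:pd} now gives \eqref{eq:main}.
Adding \eqref{eq:runsafe} instead gives the second assertion. Each later run has
at most $\Lambda$ evaluations in conditional expectation, and
$\Lambda/N\le\kappa/(2a)$, which gives the last one.
\end{proof}

The integral in \eqref{eq:main} has coefficient one and does not grow when a
transition law is used again. For $S=\emptyset$, the policy is ordinary rollout,
no $\kappa$ terms arise in the proof, and \eqref{eq:main} reduces to
\eqref{eq:hw}. In all cases only the error, not $V$ or $V^*$, has to be bounded.

\subsection{Finite-state interpretation}
For a finite problem with $S=\X\setminus\{t\}$, the first term of \eqref{eq:main}
is
\[
 \sum_{y\ne t}g(y)\,\E\Big[\sup_{k<\tau}P(y\mid x_k,u_k)\Big].
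\]
Replacing the supremum by a sum gives the expected number of visits to $y$ after
time zero. The new weight is at most that number and at most one. It is at most
$q$ if no transition enters $y$ with probability above $q$, however often $y$ is
visited.

\subsection{A uniform bound with constant evaluation overhead}
Suppose that $S=\X\setminus\{t\}$ and $\|V-V^*\|_\infty\le\varepsilon$ for a
known $\varepsilon>0$. Take $b=\varepsilon_+=\varepsilon$ on $S$ and
$\bar b=\varepsilon$. The following schedule needs no advance knowledge of $\tau$
or $\Gamma_\tau$.

A run of type $(m,G)$ uses $a=2\varepsilon/m$, $N=mG$, $\kappa=\varepsilon$, and
an independent mesh. It ends at termination, when its own swept mass exceeds $G$,
or after $N$ steps. The first type is $(1,1)$. The next type is $(1,2G)$ if the
swept mass exceeded $G$, and $(2m,G)$ otherwise.

\begin{theorem}[Square-root hitting-time bound]\label{thm:sqrt}
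Let Assumptions~\ref{ass:well} and~\ref{ass:reg} hold with $S=\X\setminus\{t\}$
and uniform error at most $\varepsilon$. Under the schedule above, for every
$n\in\mathbb N\cup\{\infty\}$ and $\theta=\tau\wedge n$,
\begin{equation}
 \E\Big[\sum_{k<\theta}A_k^*\Big]\le
 340\,\varepsilon\,\E\Big[\sqrt{\max\{1,\Gamma_\theta\}\,\theta\log(9KM\theta)}\Big]
 +\E\Big[\sum_{k<\theta}\eta(x_k)\Big].
 \label{eq:sqrt}
\end{equation}
For $n=\infty$, the right-hand side bounds $J^\pi(x)-V^*(x)$. The expected number
of additional evaluations before time $\theta$ is at most $5\E[\theta]$.
\end{theorem}

\begin{proof}
Let $n$ be finite and cut the last run at time $\theta$. Apply \eqref{eq:run}
conditionally to each run. It remains to bound the sum of the resulting terms
along each trajectory.

A run of type $(m,G)$ and length $\ell\ge1$ has swept mass at most
$\min\{\ell,G+1\}\le\sqrt{2G\ell}$. Also $\ell\le mG$ and
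$L=\log(10MmG(K+1+mM))\ge\log30$. Apart from the tolerances, its terms in
\eqref{eq:run} are at most
\begin{equation}
 2\varepsilon\sqrt{2G\ell}+5\varepsilon\ell\sqrt{2L/m}+3\varepsilon
 \le11\varepsilon\sqrt{LG\ell}.
 \label{eq:charge}
\end{equation}

A value $G\ge2$ is used only after a run has swept more than $G/2$. Hence
$G\le2\max\{1,\Gamma_\theta\}\le2\theta$. A run with $m\ge2$ follows a run of
length $mG/2$. Thus $mG\le2\theta$ for all runs, and
\[
 L\le\log(80KM^2\theta^2)\le2\log(9KM\theta).
\]
For fixed $G$, all runs but the last have lengths $G,2G,4G,\dots$, and every
length is at most $\theta$. The sum of $\sqrt\ell$ over the runs with this $G$ is
therefore at most $(3+\sqrt2)\sqrt\theta$. The sum of $\sqrt G$ over the values
used is at most $(2+\sqrt2)\sqrt{2\max\{1,\Gamma_\theta\}}$. Since
$22(3+\sqrt2)(2+\sqrt2)<340$, summing \eqref{eq:charge} gives \eqref{eq:sqrt}.

The expected number of evaluations in a run is at most the expectation of $m$
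times its swept mass. For $m=1$ this product is at most the length of the run.
For $m\ge2$ it is at most $2mG$, four times the length of the preceding run. The
products total at most $5\theta$. Monotone convergence and Lemma~\ref{lem:pd}
give the statements for $n=\infty$.
\end{proof}

\section{Properness and minimum expected hitting time}

The properness test in \cite[Theorem~3]{hw2026} requires $2\varepsilon_++\eta$ to
stay below the smallest stage cost. The error term in \eqref{eq:sqrt} is
sublinear in time, so no smallness condition on $\varepsilon$ is needed. Let
$\bar\Gamma\ge1$ be any deterministic bound on $\Gamma_\tau$; the choice
$\bar\Gamma=M$ is always available. Put
\[
 C_\varepsilon=340\,\varepsilon\sqrt{\bar\Gamma},\qquad
 \psi(s)=\sqrt{s\log(9KMs)},\quad s\ge1.
\]

\begin{corollary}[Properness for every error level]\label{cor:proper}
In the setting of Theorem~\ref{thm:sqrt}, suppose that $f\ge c_{\min}$ at
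nonterminal states and $\eta\le\bar\eta<c_{\min}$. Then the policy is proper from
$x$, $\E[\tau]<\infty$, and
\begin{equation}
 (c_{\min}-\bar\eta)\E[\tau]\le V^*(x)+C_\varepsilon\psi(\E[\tau]).
 \label{eq:proper}
\end{equation}
\end{corollary}

\begin{proof}
The function $\psi$ is concave, being the geometric mean of two nonnegative
concave functions. With $T_n=\E[\tau\wedge n]$, relations \eqref{eq:pd} and
\eqref{eq:sqrt} and Jensen's inequality give
\[
 c_{\min}T_n\le\E\Big[\sum_{k<\tau\wedge n}f(x_k,u_k)\Big]
 \le V^*(x)+\bar\eta T_n+C_\varepsilon\psi(T_n).
\]
Since $\psi(s)/s\to0$, the sequence $T_n$ is bounded, and hence so are the
stopped costs. Let $n\to\infty$.
\end{proof}

\begin{corollary}[Additive minimum-time guarantee]\label{cor:time}
In the setting of Theorem~\ref{thm:sqrt}, let $f=1$ at nonterminal states and
$\eta=0$. The policy is proper for every $\varepsilon$. If moreover
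$V^*(x)\ge2C_\varepsilon^2\log(18KMV^*(x))$, then
\[
 \E[\tau]\le V^*(x)+C_\varepsilon\sqrt{2V^*(x)\log(18KMV^*(x))}.
\]
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:proper} and put $T=\E[\tau]$. The ratio $\psi(s)/s$
decreases on $[1,\infty)$. If $T>2V^*(x)$, division of \eqref{eq:proper} by $T$
gives
$1<\tfrac12+C_\varepsilon\psi(2V^*(x))/(2V^*(x))\le1$, a contradiction. Hence
$\psi(T)\le\psi(2V^*(x))$, and \eqref{eq:proper} gives the claim.
\end{proof}

For comparison, the rollout guarantee in \cite{hw2026} is
$\E[\tau]\le V^*(x)/(1-2\varepsilon)$ and requires $\varepsilon<1/2$.

\section{Certainty-equivalent evaluations}

The expectation in $c$ may be replaced by evaluation at a nominal disturbance
$\bar w$. Suppose that a known measurable function $\delta$ satisfies
$|P\underline V(x,u)-\underline V(F(x,u,\bar w))|\le\delta(x)$ for $x\in S$ and
$u\in U(x)$. In \eqref{eq:score}, replace $c$ by
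\[
 \tilde c(x,u)=f(x,u)+\underline V(F(x,u,\bar w))-\underline V(x)-\delta(x).
\]
Then $c-2\delta\le\tilde c\le c$. The upper inequality preserves \eqref{eq:ind},
and hence Lemma~\ref{lem:mesh}. Relations \eqref{eq:good} and \eqref{eq:crude}
hold for $\tilde c_k$, and $c_k\le\tilde c_k+2\delta(x_k)$. Consequently
Theorems~\ref{thm:main} and~\ref{thm:sqrt} and Corollary~\ref{cor:proper} remain
valid with $\eta+2\delta$ in place of $\eta$ on $S$. The mesh still uses the true
transition densities.

\section{Tightness of the square-root bound}

A small swept mass does not help ordinary rollout, even when values are updated
at visited states.

\begin{example}[Linear loss with swept mass at most two]\label{ex:sep}
Let $S_0=[0,1)$, $S_1=[1,2)$, and $S=S_0\cup S_1$, with $\lambda$ uniform. Action
$u\in\{0,1\}$ terminates with probability $1/T$, where $T>1$, and otherwise moves
to a uniform point of $S_u$. The stage cost is $0$ on $S_0$ and
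$\alpha\in(0,2\varepsilon)$ on $S_1$, and $V^*$ equals the stage cost. Take
$V=\varepsilon$ on $S_0$ and $V=\alpha-\varepsilon$ on $S_1$.

Exact rollout always selects $u=1$ and loses $\alpha(T-1)$ from $S_0$. Changing
$V$ at finitely many points does not affect its decisions. Here $K=M=2$ and
$\Gamma_\tau\le2$, so the policy of Theorem~\ref{thm:sqrt} with $\eta=0$ loses
$O(\varepsilon\sqrt{T\log(2T)})$.
\end{example}

The lower bound allows memory, randomization, unlimited arithmetic, and full
knowledge of the dynamics. The only restriction is that the stage costs at a
state are learned by visiting or evaluating it. The proof follows Assouad's
method \cite[Ch.~2]{tsybakov2009}.

\begin{theorem}[Lower bound for all policies]\label{thm:lower}
Let $\varepsilon>0$ and $n\ge0$, let $G,d,R$ be positive integers, and put
$T=GR$. There is a finite family of finite problems, with common dynamics,
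initial state, and $V$, such that $\|V-V^*\|_\infty\le\varepsilon$ and
Assumption~\ref{ass:reg} holds with $S=\X\setminus\{t\}$, $K=2^d$, and $M=4G$.
Every policy has $\E[\tau]=2T$ and $\Gamma_\tau\le3G$. A policy that makes at
most $n$ additional evaluations in expectation on each member satisfies, on some
member,
\begin{equation}
 J^\pi(x)-V^*(x)\ge\frac{\varepsilon T}{200}
 \min\Big\{1,\sqrt{\frac{Gd}{T+3n}}\Big\}.
 \label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Construction.}
Put $n_1=T+3n$ and $\Delta_0=\min\{1,\sqrt{Gd/n_1}\}/65$. Choose a rational
$\Delta\in[0.9\Delta_0,\Delta_0]$ and an integer $N_0\ge32n_1$ for which
$(\frac12\pm\Delta)N_0$ are integers. The nonterminal states are hubs $1,\dots,G$
and leaves $(i,j,s,l)$, where $1\le i\le G$, $1\le j\le d$, $s=\pm1$, and
$1\le l\le N_0$. The initial state is hub $1$.

At hub $i$, action $u\in\{\pm1\}^d$ costs nothing and moves to $(i,j,u_j,l)$ with
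$(j,l)$ uniform. A leaf has one action. It moves to hub $i+1$ if $i<G$. If $i=G$,
it terminates with probability $1/R$ and otherwise moves to hub $1$. Thus
$\E[\tau]=2T$. Let $\lambda$ spread mass $1/2$ uniformly over the hubs and $1/2$
over the leaves. The densities are then at most $4G$. Each hub contributes at
most one to the swept mass, and its leaves together at most two.

A member is specified by signs $\omega_{ij}$ and vectors
$\zeta_{ij}\in\{0,1\}^{N_0}$ with exactly $(\frac12-\omega_{ij}\Delta)N_0$ ones.
Leaf $(i,j,1,l)$ costs $2\varepsilon\zeta_{ijl}$, and leaf $(i,j,-1,l)$ costs
$2\varepsilon(1-\zeta_{ijl})$. The mean cost over $l$ is
$\varepsilon(1-2s\omega_{ij}\Delta)$. Hence $V^*$ at the hubs is the same for all
members, and
\begin{equation}
 A^*(i,u)=\frac{4\varepsilon\Delta}{d}\,|\{j:u_j\ne\omega_{ij}\}|.
 \label{eq:hamming}
\end{equation}
Set $V=V^*$ at the hubs and $V=V^*-f+\varepsilon$ at the leaves. This function
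does not depend on the member, and its error is at most $\varepsilon$.

\emph{Truncation.}
Draw the signs independently and uniformly, and then draw the vectors
independently and uniformly subject to their numbers of ones. Condition on the
event that the first $R-1$ termination trials fail. This event has probability at
least $1/\mathrm e$, is independent of the member and of the other random draws,
and ensures $T$ hub decisions.

A visit or an evaluation reveals at most one entry of $\zeta$. The conditional
expected number of entries revealed before the $T$th decision is at most
$T+\mathrm en\le n_1$. Modify the policy so that it stops observing costs and
plays a fixed action as soon as it would reveal more than $8n_1$ entries. By
Markov's inequality, this changes the first $T$ decisions with probability at
most $1/8$.

\emph{Information.}
Let $\Pp_\omega$ be the law, given the signs, of the modified policy's record up
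to the $T$th decision. Let $\omega^{ij}$ be $\omega$ with sign $(i,j)$ reversed.
At most $N_0/4$ entries are revealed. Given the past, a new entry of $\zeta_{ij}$
therefore has Bernoulli parameters $q,q'\in[\frac18,\frac78]$ under $\omega$ and
$\omega^{ij}$, with $|q-q'|\le8\Delta/3$. Its relative entropy is at most
$(q-q')^2/(q'(1-q'))\le66\Delta^2$. Other observations contribute zero. The chain
rule gives
\[
 \sum_{i,j}\mathrm{KL}(\Pp_\omega\,\|\,\Pp_{\omega^{ij}})
 \le66\Delta^2\cdot8n_1\le Gd/8.
\]
By the inequalities of Pinsker and Jensen, the total variation distance between
$\Pp_\omega$ and $\Pp_{\omega^{ij}}$ is at most $1/4$ on average over $(i,j)$.

Estimate $\omega_{ij}$ by coordinate $j$ of the action at a uniformly chosen one
of the first $R$ visits to hub $i$. For the modified policy, the error
probability averaged over the signs and over $(i,j)$ is at least
$(1-\frac14)/2=\frac38$. For the original policy it is at least
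$\frac38-\frac18=\frac14$. By \eqref{eq:hamming} and the equality in
Lemma~\ref{lem:pd}, the excess cost averaged over the family is at least
$\varepsilon\Delta T/\mathrm e$. Since $0.9/(65\mathrm e)>1/200$, some member
satisfies \eqref{eq:lower}.
\end{proof}

The budget of Theorem~\ref{thm:sqrt} is $n=10T$. For $Gd\le T$, \eqref{eq:lower}
is then of order $\varepsilon\sqrt{GT\log K}$, while \eqref{eq:sqrt} with
$\eta=0$ is of order $\varepsilon\sqrt{GT\log(KT)}$. The two agree up to a
constant when $K\ge T$. For $G=T$ the lower bound is linear in $T$, so overlap of
the transition laws is needed for a sublinear worst-case guarantee with this
budget.

\section{Implications, scope, and limitations}

\subsection{When the swept measure helps}
The gain is largest when a long trajectory reuses a limited set of transition
laws, as in a noisy system that stays in a bounded region for many steps. If the
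trajectory keeps entering new territory, $\Gamma_\tau$ is comparable to $\tau$
and \eqref{eq:sqrt} does not improve on \eqref{eq:hw}. The constant $340$ has not
been optimized, so \eqref{eq:sqrt} is mainly a statement about rates. Like visit
counts, $\Gamma_\tau$ depends on the implemented policy.

\subsection{Limitations}
The policy is randomized and uses memory. It requires the envelope $b$ and, on
$S$, finite action sets and computable bounded densities. Our budget counts the
states at which one-step data are retrieved. It does not count the draws used to
generate mesh points or the arithmetic on stored data: with $n$ stored points, a
decision requires $O(Kn)$ density values, and the activations of a run require
$O(Kn^2)$. Whether the factor $\log(M\tau)$ in \eqref{eq:sqrt} can be removed is
not settled here.

\section{Discussion and conclusions}

The repeated charging of errors in \eqref{eq:hw} is unavoidable for ordinary
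rollout, but it can be removed wherever bounded transition densities overlap and
the action sets are finite. Lemma~\ref{lem:mesh} controls the integration error
for a correction computed from the mesh itself, and the potential inequality
\eqref{eq:potential} turns the sum of transition densities into their maximum.
When the regular region contains all nonterminal states, this gives a square-root
hitting-time bound with constant evaluation overhead, optimal up to a logarithmic
factor. With stage costs bounded away from zero, it also gives properness without
a threshold on the approximation error.

\begin{thebibliography}{99}\small

\bibitem{barto1995} A.~G. Barto, S.~J. Bradtke, and S.~P. Singh. Learning to act
using real-time dynamic programming. \emph{Artificial Intelligence}, 72:81--138,
1995.

\bibitem{bsz2024} D.~Belomestny, J.~Schoenmakers, and V.~Zorina. Weighted mesh
algorithms for general Markov decision processes: Convergence and tractability.
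arXiv:2407.00388, 2024.

\bibitem{bt1991} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic
shortest path problems. \emph{Mathematics of Operations Research}, 16:580--595,
1991.

\bibitem{ndp1996} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic
Programming}. Athena Scientific, 1996.

\bibitem{blm2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{bray2022} R.~L. Bray. A comment on ``Using randomization to break the
curse of dimensionality''. \emph{Econometrica}, 90:1915--1929, 2022.

\bibitem{bg2004} M.~Broadie and P.~Glasserman. A stochastic mesh method for
pricing high-dimensional American options. \emph{Journal of Computational
Finance}, 7(4):35--72, 2004.

\bibitem{efroni2019} Y.~Efroni, N.~Merlis, M.~Ghavamzadeh, and S.~Mannor. Tight
regret bounds for model-based reinforcement learning with greedy policies.
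\emph{NeurIPS}, 2019. arXiv:1905.11527.

\bibitem{hw2026} A.~Hansson and B.~Wahlberg. Occupation-weighted performance
bounds for rollout policies in stochastic shortest path problems.
arXiv:2605.22965, 2026.

\bibitem{jaksch2010} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret
bounds for reinforcement learning. \emph{Journal of Machine Learning Research},
11:1563--1600, 2010.

\bibitem{jin2024} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Truncated
variance reduced value iteration. \emph{NeurIPS}, 2024.

\bibitem{korf1990} R.~E. Korf. Real-time heuristic search. \emph{Artificial
Intelligence}, 42:189--211, 1990.

\bibitem{lp2017} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{lee2025} J.~Lee and E.~K. Ryu. Optimal non-asymptotic rates of value
iteration for average-reward MDPs. arXiv:2504.09913, 2025.

\bibitem{rust1997} J.~Rust. Using randomization to break the curse of
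dimensionality. \emph{Econometrica}, 65:487--516, 1997.

\bibitem{scherrer2012} B.~Scherrer and B.~Lesner. On the use of non-stationary
policies for stationary infinite-horizon Markov decision processes. \emph{NIPS},
2012. arXiv:1211.6898.

\bibitem{sellke1983} T.~Sellke. On the asymptotic distribution of the size of a
stochastic epidemic. \emph{Journal of Applied Probability}, 20:390--394, 1983.

\bibitem{singh1994} S.~P. Singh and R.~C. Yee. An upper bound on the loss from
approximate optimal-value functions. \emph{Machine Learning}, 16:227--233, 1994.

\bibitem{tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.

\bibitem{xie2023} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The
role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

\end{thebibliography}
\end{document}
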